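\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\var}{{\rm Var}}\newcommand{\cov}{{\rm Cov}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\bA}{{\mathbf A}}\newcommand{\bI}{{\mathbf I}}
\newcommand{\bL}{{\mathbf L}}\newcommand{\bN}{{\mathbf N}}
\newcommand{\bP}{{\mathbf P}}\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bR}{{\mathbf R}}\newcommand{\bU}{{\mathbf U}}
\newcommand{\bV}{{\mathbf V}}\newcommand{\bW}{{\mathbf W}}
\newcommand{\bX}{{\mathbf X}}\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}\newcommand{\be}{{\mathbf e}}
\newcommand{\bs}{{\mathbf s}}\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}\newcommand{\bx}{{\mathbf x}}
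\newcommand{\by}{{\mathbf y}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bve}{\boldsymbol{\varepsilon}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{\large\bf A Short Proof of the Convergence Rates for Kriging\\
Based on Latent Low-Dimensional Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the main theorem of Huang, Yao and
Zhang (2016), the convergence rate for spatial kriging in a latent factor
model. The equation which defines the estimated loadings yields directly an
error bound at each observed location. Both the ordinary and the aggregated
predictors are averages over locations, so they inherit this bound. No
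eigenvector perturbation theorem is invoked, and the eigenvalues need not be
distinct. The resulting rate is sharper than the original one, as it contains
no negative power of the bandwidth. We also identify two points at which the
printed statement needs a qualification. The rate for kriging in time follows
from the same equation.
\end{abstract}

\noindent{\sc Key words}: Common factors; Eigenanalysis; Graph Laplacian;
Kriging; Row-wise error bounds.

\section{Introduction}

Kriging predicts a random field at an unobserved location from its covariance
structure. When the field is recorded repeatedly over time, that structure can
be learned without a parametric model. Huang, Yao and Zhang (2016), HYZ
hereafter, do so with latent factors. They split $p$ locations into two sets,
estimate the loadings by a penalized eigenanalysis of the cross-covariance
matrix over $n$ time points, and smooth the fitted values with a kernel of
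bandwidth $h$. Their main result (Theorem 2; all our references are to the
arXiv text) asserts that the error, with or without aggregation over random
splits, is of the order
\begin{equation}\label{rate}
r_\star=h^2+p^{\delta}(nh)^{-1/2}+(ph)^{-1/2}+p^{2\delta-2}h^{-1/2}\tau\|\bL\|.
\end{equation}
Here $\delta$ measures the strength of the factors and $\tau\bL$ is the penalty.

The proof in HYZ has three stages. The loading matrices are estimated by
following Lam, Yao and Bathia (2011), whose argument rests on an invariant
subspace theorem (Golub and Van Loan, 1996, Theorem 8.1.10). The argument of
Theorem 2.2 of Chang, Guo and Yao (2015) then bounds the Euclidean norm of the
errors in the fitted values. Finally the Cauchy--Schwarz inequality is applied,
with $\sum_iw_i^2=O\{(ph)^{-1}\}$ for the kernel weights $w_i$. In the plane,
however, only about $ph^2$ weights are non-zero. Hence this route leads to
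$h^{-1}$ where (\ref{rate}) has $h^{-1/2}$. We know of no other proof. The
multivariate extension of Chen, Yao and Chen (2017) concerns a different
predictor, based on sieves.

In this paper we bound the error at one location at a time. This simplifies the
proof in three respects. First, a single identity, (\ref{key}) below, replaces
the first two stages. Secondly, the estimation error is passed through the
kernel using only $w_i\ge0$ and $\sum_iw_i=1$. Thirdly, aggregation is one more
average and needs no separate treatment. The only results quoted are Weyl's
inequality and a covariance inequality for mixing sequences.

The ingredients have precedents. Reading errors off the eigenvalue equation is
the method of Bai (2003), streamlined by Bai and Ng (2020). Our operator norm
bound is a case of the argument of Davis and Kahan (1970). Combining evenly
spread eigenvectors with absolute row sums of the perturbation is an idea from
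Fan, Wang and Zhong (2018); see also Cape, Tang and Priebe (2019) and Damle and
Sun (2020). Averaging over partitions, used in Lemma \ref{flat}, is the usual
decoupling device (Vershynin, 2018, Section 6.1). Our contribution is the short
argument which combines these ideas for the penalized estimator.

Sections \ref{sec2}--\ref{sec4} recall the model, the estimators and the
predictors. Section \ref{sec5} states the results, and Remark \ref{rem2} there
gives the two qualifications to the printed theorem. All the proofs are in the
Appendix.

\section{Models}\label{sec2}

Let
\[
y_t(\bs)=\xi_t(\bs)+\varepsilon_t(\bs),\qquad \xi_t(\bs)=\ba(\bs)'\bfeta_t,
\qquad \bs\in\calS\subset\mathbb R^2,
\]
where the $d$ components of $\ba$ are linearly independent functions in
$L_2(\calS)$, and $d$ is fixed and known. The factors $\bfeta_t$ and the nugget
effect $\varepsilon_t(\bs)$ have mean zero, are weakly stationary in $t$, and
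are uncorrelated with each other at all lags. The values of
$\varepsilon_t(\bs)$ at distinct $(t,\bs)$ are uncorrelated. The law of these
processes may vary with $p$, which allows for weak factors. HYZ set their
regression term to zero in defining and analysing the predictors, so we omit it.

We observe $\by_t=(y_t(\bs_1),\cdots,y_t(\bs_p))'$ for $1\le t\le n$. A
partition of the locations into $\calS_1$ and $\calS_2$ splits $\by_t$ into
\[
\by_{t,1}=\bA_1\bx_t+\bve_{t,1},\qquad \by_{t,2}=\bA_2\bx_t^\star+\bve_{t,2},
\]
where $\bA_1'\bA_1=\bA_2'\bA_2=\bI_d$, and $\bx_t,\bx_t^\star$ are linear
transformations of $\bfeta_t$. Then
\begin{equation}\label{Sig}
\bSigma\equiv\cov(\by_{t,1},\by_{t,2})=\bA_1\cov(\bx_t,\bx_t^\star)\bA_2'.
\end{equation}

\section{Estimation}\label{sec3}

Put
\[
\bGamma(k)=\cov(\by_{t+k},\by_t),\qquad
\wh\bGamma(k)=\frac1n\sum_{t=1}^{n-k}(\by_{t+k}-\bar\by)(\by_t-\bar\by)',
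\]
and let $\wh\bSigma$ be the block of $\wh\bGamma(0)$ corresponding to $\bSigma$.
Let $\bL$ be a graph Laplacian on $\calS_1$, i.e.\ a symmetric matrix with zero
row sums and non-positive off-diagonal entries. For a given $\tau\ge0$, the
columns of $\wh\bA_1$ are orthonormal eigenvectors of
$\wh\bSigma\wh\bSigma'-\tau\bL$ for its $d$ largest eigenvalues. Exchanging the
two sets defines $\wh\bA_2$. The fitted values $\wh\xi_t(\bs_i)$ are the
components of $\wh\bA_\ell\wh\bA_\ell'\by_{t,\ell}$, $\ell=1,2$.

The aggregated value $\wt\xi_t(\bs_i)$ is the mean of $\wh\xi_t(\bs_i)$ over
$J\ge1$ partitions, each drawn uniformly from those with $|\calS_1|=[p/2]$.

\section{Kriging}\label{sec4}

\subsection{Kriging over space}

For a fixed $\bs_0\in\calS$ and $1\le t\le n$, the two predictors are
\[
\wh y_t^r(\bs_0)=\sum_{i=1}^pw_i\wh\xi_t(\bs_i),\qquad
\wt y_t^r(\bs_0)=\sum_{i=1}^pw_i\wt\xi_t(\bs_i),\qquad
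w_i=\frac{K\{(\bs_i-\bs_0)/h\}}{\sum_jK\{(\bs_j-\bs_0)/h\}}.
\]
All statements about them refer to the event that they are defined, i.e.\ that
the denominator is positive. We write $\bb=\sum_iw_i(\bs_i-\bs_0)$.

\subsection{Kriging in time}

Fix $j\ge1$ and $j_0\ge0$. Let $\bX=(\bx_n',\cdots,\bx_{n-j_0}')'$,
$\bW=\var(\bX)$ and $\bR=\cov(\bx_{n+j},\bX)$. The ideal predictors on $\calS_1$ are
\[
\bx_n(j)=\bR\bW^{-1}\bX,\qquad \by_{n,1}(j)=\bA_1\bx_n(j).
\]
To obtain $\wh\bx_n(j)$ and $\wh\by_{n,1}(j)$, replace $\bA_1$ by $\wh\bA_1$,
$\bx_t$ by $\wh\bx_t=\wh\bA_1'\by_{t,1}$, and
$\bSigma_x(k)=\cov(\bx_{t+k},\bx_t)$ by $\wh\bA_1'\wh\bGamma_{11}(k)\wh\bA_1$.
The subscript 11 denotes the block for $\calS_1$. The predictors on $\calS_2$
are defined likewise.

\section{Asymptotic properties}\label{sec5}

Throughout $n,p\to\infty$, and $c,C$ are positive constants free of $n$ and $p$.
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
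Frobenius norm, $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, $\sigma_d$ for
the $d$-th largest singular value, and $\be_i$ for the coordinate vectors. In
the rates, $\|\bL\|$ is a common bound for the norms of the Laplacians in use.
Random locations and partitions are independent of the process, and we argue
conditionally on them.

\subsection{On latent finite-dimensional structures}

The conditions are numbered as in HYZ.

\begin{quote}
{\bf Condition 1}. The process $\{\by_t\}$ is strictly stationary,
$\max_iE|y_t(\bs_i)|^\gamma\le C$, and its $\alpha$-mixing coefficients satisfy
$\alpha_m\le Cm^{-\theta}$. Here $\beta>2$, $\gamma>\max(\beta,4)$ and
$\theta>\gamma\beta/(\gamma-\beta)$.

{\bf Condition 2}. For some $\delta\in[0,1]$ and $c_0>0$, all the partitions in
use satisfy, with probability tending to one,
\begin{equation}\label{C2}
c_0\kappa\le\sigma_d(\bSigma)\le\|\bSigma\|\le C\kappa,
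\qquad\mbox{where }\kappa=p^{1-\delta}.
\end{equation}
\end{quote}

Let $\nu_n=n^{-1/2}$ if $\theta>\gamma/(\gamma-4)$. This inequality follows from
Condition 1 whenever $\gamma\ge6$ or $\beta\ge4$. Otherwise let
$\nu_n=n^{-2/5}$. Put
\[
r=p^\delta\nu_n+p^{2\delta-2}\tau\|\bL\|.
\]
For an event $\Omega$, write $E_\Omega Z=E\{Z\,I(\Omega)\}$.

\begin{proposition}\label{prop}
Let Conditions 1 and 2 hold and $r\to0$. There is an event $\Omega$, common to
all partitions and with probability tending to one, such that the following
holds. For any partition satisfying (\ref{C2}) and $\ell=1,2$, the projections
$\bP=\bA_\ell\bA_\ell'$ and $\wh\bP=\wh\bA_\ell\wh\bA_\ell'$ obey
\begin{itemize}
\item[(i)] $E_\Omega\|\wh\bP-\bP\|\le Cr$, and
\item[(ii)] $\max_iE_\Omega\|(\wh\bP-\bP)\be_i\|\le Crp^{-1/2}$, provided that
$\max_i\|\bP\be_i\|\le Cp^{-1/2}$.
\end{itemize}
\end{proposition}

The proviso in (ii) follows from the conditions below; see Lemma \ref{flat}.

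\subsection{On kriging}

\begin{quote}
{\bf Condition 3}. $K$ is a probability density on $\mathbb R^2$, symmetric
about the origin and vanishing outside a bounded set.

{\bf Condition 4}. The function $\ba$ is bounded and continuous on $\calS$, and
twice continuously differentiable in a neighbourhood of $\bs_0$.

{\bf Condition 5}. The empirical distribution of $\bs_1,\cdots,\bs_p$ converges
weakly to a distribution on $\calS$ with a positive and continuously
differentiable density $f$.
\end{quote}

\begin{theorem}\label{space}
Let Conditions 1--5 hold, $h\to0$ and $r\to0$. Then $\nabla\xi_t(\bs_0)=O_p(1)$ and
\begin{equation}\label{main}
\wh y_t^r(\bs_0)-\xi_t(\bs_0)=\bb'\nabla\xi_t(\bs_0)+O_p(h^2+p^{-1/2}+r).
\end{equation}
The same expansion holds for $\wt y_t^r(\bs_0)$.
\end{theorem}

\begin{corollary}[Theorem 2 of HYZ]\label{cor}
Let Conditions 1--5 hold, $h\to0$ and
$p^\delta n^{-1/2}+p^{2\delta-2}\tau\|\bL\|\to0$. If $\delta>0$, let
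$\theta>\gamma/(\gamma-4)$. Then
\[
\max\{|\wh y_t^r(\bs_0)-\xi_t(\bs_0)|,\ |\wt y_t^r(\bs_0)-\xi_t(\bs_0)|\}=O_p(r_\star)
\]
for every design with $\bb=O_p(r_\star)$. This includes locations drawn
independently from $f$, when $\bs_0$ is an interior point and $K$ is square
integrable.
\end{corollary}

\begin{remark}\label{rem1}\rm
(i) Conditions 4 and 5 retain only what we use of their counterparts in HYZ.
The normalization of $\ba$ there is absorbed into $\bfeta_t$. The function $\ba$
may itself vary with $p$, as long as the bounds implied by Condition 4, and a
positive lower bound on $p^{-1}\sum_i\ba(\bs_i)\ba(\bs_i)'$, hold uniformly.

(ii) We do not use the assumptions $ph\to\infty$ and $pn^{-\beta/2}\to0$ of HYZ.
Their Lemma 3 also requires distinct eigenvalues, and (\ref{C2}) for every
balanced partition. We need neither.
\end{remark}

\begin{remark}\label{rem2}\rm
Corollary \ref{cor} has two provisos which are not printed in HYZ. Each
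corresponds to a step in their proof, and neither can simply be deleted.

(i) HYZ take their design condition to imply that kernel smoothing of a smooth
function has bias $O(h^2)$. For linear functions this says $\bb=O(h^2)$, which
is more than we ask. Conversely, (\ref{main}) shows that the rate $r_\star$
cannot hold for all loading functions unless $\bb=O_p(r_\star)$. Thus we cover
every design for which the statement is true. At a boundary point, for example,
$\bb$ is typically of order $h$.

(ii) HYZ use the rate $n^{-1/2}$ for sample covariances. The covariance
inequality gives this when $\theta>\gamma/(\gamma-4)$. If the process does not
vary with $p$, then $\delta=0$ by Lemma \ref{flat}, and Corollary \ref{cor} needs
only Condition 1 as printed. There remains the case $\delta>0$ and
$\theta\le\gamma/(\gamma-4)$, which forces $4<\gamma<6$. There we prove only
Theorem \ref{space}, and an example in the Appendix shows that the printed
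statement can fail. The example has $\tau=0$ and tied eigenvalues. We do not
decide whether the rate $r_\star$ holds in this case once ties are excluded.
\end{remark}

The same method applies to kriging in time.

\begin{theorem}\label{time}
Let Conditions 1 and 2 hold, $r\to0$, and the eigenvalues of $\bW$ lie in
$[c\kappa,C\kappa]$. Then, after an orthogonal transformation of the columns of
$\wh\bA_1$ which leaves $\wh\by_{n,1}(j)$ unchanged,
\[
p^{-1/2}\{\|\wh\bx_n(j)-\bx_n(j)\|+\|\wh\by_{n,1}(j)-\by_{n,1}(j)\|\}=O_p(r+p^{-1/2}).
\]
The corresponding statement holds on $\calS_2$.
\end{theorem}

For $\nu_n=n^{-1/2}$ this is Theorem 3 of HYZ, with their assumption
$p^{\delta/2}r\to0$ relaxed to $r\to0$. The condition on $\bW$ and the alignment
of $\wh\bA_1$ with $\bA_1$ are implicit in their proof.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Bai, J. (2003). Inferential theory for factor models of large dimensions.
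{\sl Econometrica}, {\bf 71}, 135-171.
\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of
large dimensions. {\tt arXiv:2008.00254}.
\item Cape, J., Tang, M. and Priebe, C. E. (2019). The two-to-infinity norm and
singular subspace geometry with applications to high-dimensional statistics.
{\sl The Annals of Statistics}, {\bf 47}, 2405-2439.
\item Chang, J., Guo, B. and Yao, Q. (2015). High dimensional stochastic
regression with latent factors, endogeneity and nonlinearity. {\sl Journal of
Econometrics}, {\bf 189}, 297-312.
\item Chen, Y., Yao, Q. and Chen, R. (2017). Multivariate spatial-temporal
prediction on latent low-dimensional functional structure with
non-stationarity. {\tt arXiv:1710.06351}.
\item Damle, A. and Sun, Y. (2020). Uniform bounds for invariant subspace
perturbations. {\sl SIAM Journal on Matrix Analysis and Applications},
{\bf 41}, 1208-1236.
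\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a
perturbation. III. {\sl SIAM Journal on Numerical Analysis}, {\bf 7}, 1-46.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for
weakly dependent vector-valued random variables. {\sl The Annals of
Probability}, {\bf 10}, 689-701.
\item Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector
perturbation bound and its application to robust covariance estimation.
{\sl Journal of Machine Learning Research}, {\bf 18}(207), 1-42.
\item Golub, G. and Van Loan, C. (1996). {\sl Matrix Computations} (3rd
edition). Johns Hopkins University Press.
\item Huang, D., Yao, Q. and Zhang, R. (2016). Krigings over space and time
based on latent low-dimensional structures. {\tt arXiv:1609.06789}.
\item Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for
high-dimensional time series. {\sl Biometrika}, {\bf 98}, 901-918.
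\item Vershynin, R. (2018). {\sl High-Dimensional Probability}. Cambridge
University Press.
\end{description}

\section*{Appendix: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with a moment bound for sample covariances.

\begin{lemma}\label{mom}
Let Condition 1 hold and $k\ge0$ be fixed. Any submatrix $\bDelta$ of
$\wh\bGamma(k)-\bGamma(k)$ with $N$ entries satisfies
$E\|\bDelta\|_F\le CN^{1/2}\nu_n$.
\end{lemma}

\noindent{\bf Proof}. Let $X,Y$ be centred random elements of a separable
Hilbert space, whose $\sigma$-fields have mixing coefficient $\alpha$. For $u>2$,
\[
|E\langle X,Y\rangle|\le C\alpha^{1-2/u}\|X\|_{L^u}\|Y\|_{L^u}
\]
with an absolute constant $C$. This is Davydov's inequality in the form of
Dehling and Philipp (1982, Lemma 2.2). Summing over lags, any vector-valued
$\bU_t=\phi(\by_t,\by_{t+k})$ satisfies
\begin{equation}\label{dav}
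\Big\|\frac1n\sum_{t=1}^n(\bU_t-E\bU_t)\Big\|_{L^2}\le Cn^{-1/2}\|\bU_1\|_{L^u}
\qquad\mbox{if }\theta(1-2/u)>1.
\end{equation}
With $u=\gamma$, the sample means of $y_t(\bs_i)$ have variance $O(1/n)$. So the
centring and the $k$ missing terms in $\wh\bGamma(k)$ contribute $O(N^{1/2}/n)$
to $E\|\bDelta\|_F$. Now let $\bU_t$ be $N^{-1/2}$ times the relevant submatrix
of $\by_{t+k}\by_t'$. Then $E\|\bU_t\|_F^{\gamma/2}\le C$. If
$\theta>\gamma/(\gamma-4)$, (\ref{dav}) with $u=\gamma/2$ proves the lemma.

Otherwise $2\gamma/(\gamma-2)<\theta\le\gamma/(\gamma-4)$. Hence $\gamma<6$, and
(\ref{dav}) applies with $u=4\gamma/(\gamma+2)>\gamma/2$. Split $\bU_t$
according to whether $\|\bU_t\|_F$ exceeds $T=n^{2/5}$. The large part has $L^1$
norm at most $C/T$. The small part has $L^u$ norm at most
$CT^{1-\gamma/(2u)}\le CT^{1/4}$. Finally $T^{-1}+n^{-1/2}T^{1/4}=2n^{-2/5}$. \qed

\noindent{\bf Proof of Proposition \ref{prop}}. By symmetry take $\ell=1$ and
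drop the subscript. Put $\bDelta=\wh\bSigma-\bSigma$, $\bQ=\bI-\bP$,
$\wh\bQ=\bI-\wh\bP$, and
\[
\rho=\kappa^{-1}\|\wh\bGamma(0)-\bGamma(0)\|_F+\kappa^{-2}\tau\|\bL\|,\qquad
\Omega=\{\rho\le\min(c_0/2,\,c_0^2/8)\}.
\]
By Lemma \ref{mom}, $E\rho\le Cr$, so $P(\Omega)\to1$. Weyl's inequality says
that a perturbation moves each singular value, and each eigenvalue in the
symmetric case, by at most its operator norm. On $\Omega$, therefore,
$\|\wh\bSigma\|\le C\kappa$, and the $d$ leading eigenvalues of
$\wh\bSigma\wh\bSigma'-\tau\bL$ are at least $c_0^2\kappa^2/8$. Let $\wh\bLambda$
be their diagonal matrix.

If $\bP\bv={\bf0}$, then $\bSigma'\bv={\bf0}$ by (\ref{Sig}), and the definition
of $\wh\bA$ gives
\begin{equation}\label{key}
\wh\bLambda\wh\bA'\bv=\wh\bA'\wh\bSigma\bDelta'\bv-\tau\wh\bA'\bL\bv.
\end{equation}
Hence on $\Omega$,
\begin{equation}\label{key2}
\|\wh\bP\bv\|\le C\kappa^{-1}\|\bDelta'\bv\|+C\kappa^{-2}\tau\|\wh\bP\bL\bv\|.
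\end{equation}
In particular $\|\wh\bP\bQ\|\le C\rho$. Also $\|\wh\bQ\bP\|=\|\wh\bP\bQ\|$, since
both have square $1-\sigma_d^2(\bA'\wh\bA)$. Now (i) follows from
\begin{equation}\label{diff}
\wh\bP-\bP=\wh\bP\bQ-\wh\bQ\bP.
\end{equation}

For (ii), let $\mu=\max_iE_\Omega\|\wh\bP\bQ\be_i\|$, which is at most 1. Then
$E_\Omega\|\wh\bP\be_i\|\le\mu+Cp^{-1/2}$. For any non-random $\bu$, the triangle
inequality and Lemma \ref{mom} give
\[
E_\Omega\|\wh\bP\bu\|\le(\mu+Cp^{-1/2})\|\bu\|_1,\qquad
E\|\bDelta'\bu\|\le Cp^{1/2}\nu_n\|\bu\|_1.
\]
Take $\bv=\bQ\be_i$. The entries $(\bP\be_i)'(\bP\be_j)$ of $\bP$ are $O(1/p)$,
so $\|\bv\|_1\le C$. Each column of $\bL$ has $\ell_1$ norm equal to twice its
diagonal entry, so $\|\bL\bv\|_1\le2\|\bL\|\,\|\bv\|_1$. Taking expectations in
(\ref{key2}) and maximizing over $i$, we obtain
\[
\mu\le Crp^{-1/2}+Cr(\mu+p^{-1/2}).
\]
As $r\to0$, it follows that $\mu\le Crp^{-1/2}$. Moreover
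$\|\wh\bQ\bP\be_i\|\le\|\wh\bQ\bP\|\,\|\bP\be_i\|\le C\rho p^{-1/2}$ on $\Omega$.
Thus (\ref{diff}) gives (ii). \qed

\begin{lemma}\label{flat}
Under Conditions 2, 4 and 5, $\|\var(\bfeta_t)\|\le Cp^{-\delta}$. Furthermore
$\max_i\|\bP\be_i\|\le Cp^{-1/2}$ for both sets of every partition satisfying
(\ref{C2}).
\end{lemma}

\noindent{\bf Proof}. Let $\bV=\var(\bfeta_t)$ and
$g_{ij}=\ba(\bs_i)'\bV\ba(\bs_j)$, so that $|g_{ij}|\le C\|\bV\|$. The matrix
$p^{-1}\sum_i\ba(\bs_i)\ba(\bs_i)'$ converges to $\int\ba\ba'f$, which is positive
definite. Hence $\sum_{i,j}g_{ij}^2\ge cp^2\|\bV\|^2$, and the diagonal terms
contribute only $O(p\|\bV\|^2)$.

Now $\|\bSigma\|_F^2$ is the sum of $g_{ij}^2$ over the pairs separated by the
partition. A random partition separates a given pair with probability at least
$1/2$. For large $p$ it does so and satisfies (\ref{C2}) with probability at
least $1/4$. Averaging over partitions gives
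$\frac14\sum_{i<j}g_{ij}^2\le dC^2\kappa^2$, whence $\|\bV\|\le C\kappa/p$. By
(\ref{Sig}) and (\ref{C2}),
\[
c_0\kappa\|\bP\be_i\|\le\|\bSigma'\be_i\|\le Cp^{1/2}\|\bV\|\le C\kappa p^{-1/2}
\]
on $\calS_1$, and likewise on $\calS_2$. \qed

\noindent{\bf Proof of Theorem \ref{space}}. For a location $\bs_i\in\calS_\ell$
with coordinate vector $\be_i$,
\[
|\wh\xi_t(\bs_i)-\xi_t(\bs_i)|
=|\be_i'(\wh\bP-\bP)\by_{t,\ell}+\be_i'\bP\bve_{t,\ell}|
\le\|\by_t\|\,\|(\wh\bP-\bP)\be_i\|+|\be_i'\bP\bve_{t,\ell}|.
\]
The factor $\|\by_t\|=O_p(p^{1/2})$ is common to all locations and partitions.
Since $\var(\bve_{t,\ell})$ is diagonal and bounded, Proposition \ref{prop} and
Lemma \ref{flat} give
\[
E_\Omega\|(\wh\bP-\bP)\be_i\|\le Crp^{-1/2},\qquad
E|\be_i'\bP\bve_{t,\ell}|\le C\|\bP\be_i\|\le Cp^{-1/2}.
\]
These two bounds are preserved by averaging over $i$ with the weights $w_i$, and
by averaging over partitions. By Markov's inequality, both predictors equal
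$\sum_iw_i\xi_t(\bs_i)+O_p(r+p^{-1/2})$. As $w_i=0$ unless
$\|\bs_i-\bs_0\|\le Ch$, Taylor's formula gives
\[
\sum_iw_i\xi_t(\bs_i)=\xi_t(\bs_0)+\bb'\nabla\xi_t(\bs_0)+O(h^2)\|\bfeta_t\|.
\]
Finally $\|\bfeta_t\|=O_p(1)$ by Lemma \ref{flat}. \qed

\noindent{\bf Proof of Corollary \ref{cor}}. The assumptions imply $r\to0$. For
$h\le1$ we have $h^2+p^{-1/2}+r\le2r_\star$. This is clear if $\nu_n=n^{-1/2}$.
Otherwise $\delta=0$, and $n^{-2/5}=(h^2)^{1/5}\{(nh)^{-1/2}\}^{4/5}\le r_\star$.
So Theorem \ref{space} gives the rate.

For independent locations, the usual kernel calculation gives
$\bb=O_p(h^2+p^{-1/2})$, as follows. Passing to subsequences, we may assume that
$ph^2$ is bounded or tends to infinity. In the first case
$\|\bb\|\le Ch=O(p^{-1/2})$. In the second, let $K_i=K\{(\bs_i-\bs_0)/h\}$. Then
$\sum_iK_i$ has mean $ph^2\{f(\bs_0)+o(1)\}$ and variance $O(ph^2)$. Each
component of $\sum_iK_i(\bs_i-\bs_0)$ has variance $O(ph^4)$ and, by the symmetry
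of $K$, mean $O(ph^4)$. Taking the ratio proves the claim. \qed

This completes the proof of the main theorem. It remains to treat kriging in
time and to give the example.

\medskip
\noindent{\bf Proof of Theorem \ref{time}}. Write $\bA=\bA_1$. Using the singular
value decomposition, transform $\wh\bA$ so that $\bA'\wh\bA$ is symmetric and
non-negative definite. By Proposition \ref{prop}(i),
\[
\|\wh\bA-\bA\|^2=2\{1-\sigma_d(\bA'\wh\bA)\}\le2\|\wh\bP\bQ\|^2
\le2\|\wh\bP-\bP\|^2=O_p(r^2).
\]
Hence $\wh\bx_t-\bx_t=(\wh\bA-\bA)'\by_{t,1}+\bA'\bve_{t,1}=O_p(rp^{1/2}+1)$.

We have $\bGamma_{11}(k)=\bA\bSigma_x(k)\bA'+I(k=0)\var(\bve_{t,1})$,
$\|\bSigma_x(k)\|\le C\kappa$ and $p\nu_n\le\kappa r$. So Lemma \ref{mom} gives
\[
\wh\bR=\bR+O_p(\kappa r),\qquad \wh\bW=\bW+\bN+O_p(\kappa r),
\]
where $\bN$ is block diagonal with blocks $\wh\bA'\var(\bve_{t,1})\wh\bA$. Since
$\bN$ is non-negative definite, $\wh\bW^{-1}=O_p(1/\kappa)$. Let
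$\bPhi=\bR\bW^{-1}=O(1)$ and $\wh\bPhi=\wh\bR\wh\bW^{-1}$. Since $\bN$ is bounded,
\[
\wh\bPhi-\bPhi=\{\wh\bR-\bR-\bPhi(\wh\bW-\bW)\}\wh\bW^{-1}=O_p(r+1/\kappa).
\]
As $\bX=O_p(\kappa^{1/2})$ and $1\le\kappa\le p$, both
\begin{align*}
\wh\bx_n(j)-\bx_n(j)&=\wh\bPhi(\wh\bX-\bX)+(\wh\bPhi-\bPhi)\bX,\\
\wh\by_{n,1}(j)-\by_{n,1}(j)&=\wh\bA\{\wh\bx_n(j)-\bx_n(j)\}+(\wh\bA-\bA)\bPhi\bX
\end{align*}
are $O_p(rp^{1/2}+1)$. \qed

\noindent{\bf Example for Remark \ref{rem2}(ii)}. Take $d=1$, $\ba\equiv1$,
uniform locations on the unit square, and $\tau=0$. For even $k\to\infty$, let
$p=k^{10}$, $n=k^{21}$, $h=1/\log k$ and
$\eta_t=k^4\sum_{i=1}^{k^4}\zeta_{t-i}$. Here the $\zeta_t$ are independent and
symmetric on $\{0,\pm1\}$, with $P(\zeta_t\ne0)=k^{-22}$. Fix a balanced
partition in which $\calS_1$ carries at least half of the kernel weight. Let the
nugget effect be independent standard normal on $\calS_1$ and zero on $\calS_2$.

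Then $\var(\eta_t)=1/p$, so Condition 2 holds with $\delta=1$. The number of
non-zero terms in $\eta_t$ is binomial with mean $k^{-18}$, so
$E|\eta_t|^{9/2}\le C$. For $m\ge k^4$ we have $\alpha_m=0$. For $m<k^4$, the
$\zeta$'s shared by the past and the future all vanish with probability at least
$1-k^{-18}$, so $\alpha_m\le2k^{-18}\le2m^{-9/2}$. Thus Condition 1 holds with
$\gamma=\theta=9/2$ and $\beta=11/5$. Also $ph\to\infty$,
$pn^{-1/2}+pn^{-\beta/2}\to0$ and $r_\star\to0$.

However $\eta_1=\cdots=\eta_n=0$ with probability tending to one. Then
$\wh\bSigma={\bf0}$, and every unit vector is an admissible $\wh\bA_1$. Let $\bv$
be the vector of weights on $\calS_1$, and choose $\wh\bA_1$ to bisect the angle
$\psi$ between $\bv$ and $\bve_{t,1}$. We have $\cos\psi=o_p(1)$,
$\|\bv\|\ge(2p)^{-1/2}$ and $\|\bve_{t,1}\|^2=\{1+o_p(1)\}p/2$. Therefore
\[
\wh y_t^r(\bs_0)=\tfrac12(1+\cos\psi)\|\bv\|\,\|\bve_{t,1}\|\ge\tfrac14-o_p(1),
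\]
whereas $\xi_t(\bs_0)=0$. \qed

\end{document}
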